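# The Behavioral Distance of Finite Fuzzy-Transition Systems by Partition Refinement

Claude

*Autonomous unpublished manuscript*

*Abstract*—Cao, Wang, Sun, and Chen defined a behavioral distance for nondeterministic fuzzy-transition systems with finitely many states and labels. Their main theorem says that this greatest fixed point exists, is a pseudo-ultrametric, and vanishes exactly on bisimilar pairs. We give a short, self-contained proof by showing that the defining function acts on each threshold separately, as one step of partition refinement. The proof needs no composition of couplings, no fixed point theorem, and no auxiliary theory of lifted relations. It also shows that $n-1$ iterations suffice for $n$ states, and it yields the non-expansiveness of parallel composition and product. For one implication, that distance zero forces bisimilarity, we assume that the successor distributions of each state and label form a finite set or, more generally, a closed set. A three-state example shows that this implication is false if no such assumption is made.

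## I. INTRODUCTION

BISIMULATION [1], [2] is the standard way to say that two states of a system behave alike: every move of one can be answered by the other. When moves carry numerical degrees, one also wants to know how far two states are from being bisimilar.

For nondeterministic fuzzy-transition systems (FTSs) with finitely many states and labels, Cao, Wang, Sun, and Chen [3] answered this question with a behavioral distance $d_f$. They lift a pseudo-ultrametric from states to possibility distributions by a max–min transportation problem, and then apply the Hausdorff distance to obtain a function $\Delta$. Their main theorem is that $\Delta$ has a greatest fixed point $d_f$ among pseudo-ultrametrics, and that $d_f(s,t)=0$ exactly when $s$ and $t$ are bisimilar [3, Theorems 2 and 4]. Statements and numbering from [3] refer throughout to its arXiv version.

Two lines of later work are close to this theorem. The first concerns computing $d_f$ [4], [5]. In particular, Chen, Han, and Cao [5] take the construction from [3] and bound the number of iterations by $|\Theta|n^2$, where $n$ is the number of states and $\Theta$ consists of $0$, $1$, and the degrees occurring in the system. The second concerns bisimulation itself. Wu *et al.* [6] gave a direct test for the lifting of a crisp relation, and Nguyen [7] gave fast algorithms for bisimilarity. The test of [6] (see also [7, Section 2.2]) addresses the relational part of the argument in [3], but not the construction of the distance.

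The proof in [3], which is the simplest complete one known to us, passes through nine lemmas and three earlier theorems. It has three main stages. Couplings are composed to prove the ultrametric inequality for the lifting. The pseudo-ultrametrics are shown to form a complete lattice, so that Tarski's theorem applies. Finally, a lifting of relations is defined inductively, described in three further ways, and compared with the metric lifting.

In this paper we replace all three stages by one identity. Write $[d]_\lambda$ for the set of pairs at distance at most $\lambda$, where $0\le\lambda<1$. We show that

$$[\Delta(d)]_\lambda=\Phi_\lambda([d]_\lambda),$$

where $\Phi_\lambda$ is an explicit monotonic map on equivalence relations. Since the right side is an equivalence relation, $\Delta(d)$ is a pseudo-ultrametric. Since a partition of $n$ states can be properly refined at most $n-1$ times, the iteration reaches the greatest fixed point in $n-1$ steps. When the sets of successor distributions are finite or closed, $\Phi_0$ is the usual refinement step for bisimulation, so distance zero is bisimilarity.

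Some hypothesis is needed in the last step. If "finite FTS" includes finitely many transitions, as it does in [7], then we prove the theorem of [3] exactly as stated. The definition in [3] literally allows infinitely many transitions, and under that reading distance zero does not imply bisimilarity (Example 3). We prove the rest of the theorem in that generality as well, and we describe the pairs at distance zero exactly.

Several ingredients come from earlier work. Reading a similarity relation as a nested family of partitions is due to Zadeh [8], and partition refinement for bisimilarity is classical [9]. Nguyen [10] refines partitions level by level for Gödel fuzzy bisimulations, a notion different from $d_f$. The case $\lambda=0$ of our Lemma 1 is the combination of [3, Lemmas 6 and 7], and our coupling extends the one used there and in [6]. Testing a max–min system on its largest candidate solution goes back to Sanchez [11], and is applied to the present transportation problem in [5]. Comparing measures on the balls of an ultrametric appears, for other distances, in [12], [13]. A general categorical theory of liftings by couplings is given in [14].

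Closest in spirit are the threshold-based distances of Desharnais *et al.* [15] and Forster *et al.* [16], who describe distances through approximate bisimulations. Their tolerances add under composition, so approximate bisimilarity need not be transitive, and the fixed point in [16] comes from Tarski's theorem. What we contribute is the identity above, in which every threshold yields an equivalence relation, and the derivation of the theorem from it. No result of the cited papers is used in our proofs.

Section II fixes notation. Section III proves the identity and constructs the distance. Section IV treats bisimilarity, Section V treats the two composition operators, and Section VI concludes. Proofs longer than a few lines are collected in Appendix A.

## II. FUZZY-TRANSITION SYSTEMS

We write $\vee$ and $\wedge$ for supremum and infimum in $[0,1]$, so an empty supremum is $0$ and an empty infimum is $1$. A *possibility distribution* on $S$ is a function $\mu:S\to[0,1]$, and $\mathcal F(S)=[0,1]^S$ is the set of all of them. For $U\subseteq S$, put $\mu(U)=\vee_{s\in U}\mu(s)$. The number $\mu(S)$ is the *height* of $\mu$. The notation $\frac{b}{u}+\frac{c}{v}$ denotes the distribution with value $b$ at $u$, value $c$ at $v$, and value $0$ elsewhere.

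*Definition 1:* A *finite FTS* is a triple $(S,A,\delta)$ consisting of a nonempty finite set $S$ of states, a finite set $A$ of labels, and a set $\delta(s,a)\subseteq\mathcal F(S)$ for each $s\in S$ and $a\in A$. It is *image-finite* if every $\delta(s,a)$ is finite. It is *image-closed* if every $\delta(s,a)$ is closed in the usual topology of the cube $[0,1]^S$.

Every image-finite FTS is image-closed. Throughout, $(S,A,\delta)$ is a finite FTS with $n$ states, and neither property is assumed unless stated.

*Definition 2:* A *pseudo-ultrametric* on $X$ is a symmetric function $d:X\times X\to[0,1]$ with $d(x,x)=0$ and $d(x,z)\le d(x,y)\vee d(y,z)$ for all $x,y,z$.

Let $\mathcal D$ be the set of pseudo-ultrametrics on $S$. As in [3], we use the reversed order: $d\preceq e$ means that $d\ge e$ pointwise. The greatest element $\top$ of $\mathcal D$ is thus the zero function.

The thresholds $\lambda$, $\lambda'$, and $\kappa$ always lie in $[0,1)$. The *$\lambda$-cut* of a function $d:X\times X\to[0,1]$ is

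$$[d]_\lambda=\{(x,y):d(x,y)\le\lambda\}.$$

We use two elementary facts about such functions.

(C1) $d\preceq e$ if and only if $[d]_\lambda\subseteq[e]_\lambda$ for all $\lambda$. In particular, a function is determined by its cuts.

(C2) $d$ is a pseudo-ultrametric if and only if all its cuts are equivalence relations.

The forward implications are immediate. For the converses, take $\lambda$ to be the upper bound that is to be proved, namely $0$, $d(x,y)$, or $d(x,y)\vee d(y,z)$. If that bound is $1$, there is nothing to prove.

## III. BEHAVIORAL DISTANCE

We compute the cuts of the lifting, then those of $\Delta$, and finally those of the greatest fixed point.

### A. Cuts of the Lifted Pseudo-Ultrametric

*Definition 3 ([3]):* A *coupling* of $\mu,\eta\in\mathcal F(S)$ is a matrix $x\in[0,1]^{S\times S}$ such that $\vee_t x_{st}=\mu(s)$ for all $s$ and $\vee_s x_{st}=\eta(t)$ for all $t$. Its *cost* under $d\in\mathcal D$ is $\vee_{s,t}(d(s,t)\wedge x_{st})$. If $\mu(S)=\eta(S)$, then $\hat d(\mu,\eta)$ is the least cost of a coupling. Otherwise $\hat d(\mu,\eta)=1$.

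For equal heights the least cost exists, because the cost is continuous and the couplings form a compact set containing $x_{st}=\mu(s)\wedge\eta(t)$.

We compare distributions class by class, ignoring differences below a threshold.

*Definition 4:* For an equivalence relation $R$ on $S$, write $\mu\equiv_{R,\lambda}\eta$ if

$$\mu(S)=\eta(S)\quad\text{and}\quad\mu(C)\vee\lambda=\eta(C)\vee\lambda\ \text{ for all }C\in S/R.\tag{1}$$

Being defined by equalities, $\equiv_{R,\lambda}$ is an equivalence relation. It grows with $R$ and with $\lambda$. Indeed, if $R\subseteq R'$, $\lambda\le\lambda'$, and $C'\in S/R'$, then $\mu(C')\vee\lambda'$ is the maximum of $\lambda'$ and the numbers $\mu(C)\vee\lambda$ for the $R$-classes $C\subseteq C'$.

The next lemma is the only place where we work with couplings.

*Lemma 1:* Let $d\in\mathcal D$ and $R=[d]_\lambda$. Then $\hat d(\mu,\eta)\le\lambda$ if and only if $\mu\equiv_{R,\lambda}\eta$.

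*Proof:* Given in Appendix A. ∎

By (C2), it follows at once that $\hat d$ is a pseudo-ultrametric, which is [3, Theorem 1].

*Example 1:* Let $d(u,v)=1$, $\mu=\frac{0.6}{u}+\frac{0.9}{v}$, and $\eta=\frac{0.9}{v}$. Every cut of $d$ separates $u$ from $v$, so (1) reduces to $0.6\vee\lambda=\lambda$. Hence $\hat d(\mu,\eta)=0.6$, in agreement with [3, Example 2].

### B. A Monotonic Function on Partitions

*Definition 5 ([3]):* For $d\in\mathcal D$, define $\Delta(d):S\times S\to[0,1]$ by

$$\Delta(d)(s,t)=\vee_{a\in A}H_{\hat d}(\delta(s,a),\delta(t,a)),$$

where $H_{\hat d}$ is the Hausdorff distance

$$H_{\hat d}(P,Q)=\big[\vee_{\mu\in P}\wedge_{\eta\in Q}\hat d(\mu,\eta)\big]\vee\big[\vee_{\eta\in Q}\wedge_{\mu\in P}\hat d(\eta,\mu)\big].$$

The counterpart of $\Delta$ on equivalence relations is as follows.

*Definition 6:* For an equivalence relation $R$ on $S$, let $M_\lambda(R)$ be the set of pairs $(s,t)$ such that, for every $a\in A$, the sets $\delta(s,a)$ and $\delta(t,a)$ meet the same classes of $\equiv_{R,\lambda}$. Put

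$$\Phi_\lambda(R)=\bigcap_{\kappa>\lambda}M_\kappa(R).$$

By their form, $M_\lambda(R)$ and $\Phi_\lambda(R)$ are equivalence relations. Both grow with $R$ and with $\lambda$, because $\equiv_{R,\lambda}$ does. In particular, $M_\lambda(R)\subseteq\Phi_\lambda(R)$. The intersection over $\kappa$ serves only to handle infima in Definition 5 that are not attained.

*Lemma 2:* For every $d\in\mathcal D$ and every $\lambda$,

$$[\Delta(d)]_\lambda=\Phi_\lambda([d]_\lambda).\tag{2}$$

If the FTS is image-closed, then $\Phi_\lambda=M_\lambda$.

*Proof:* Given in Appendix A. ∎

By (2), (C2), and (C1), the function $\Delta$ maps $\mathcal D$ into $\mathcal D$ and is monotonic.

### C. Behavioral Distance

The *behavioral distance* is defined in [3] as the greatest fixed point of $\Delta$ in $(\mathcal D,\preceq)$. Identity (2) lets us exhibit it directly. We call $d\in\mathcal D$ a *post-fixed point* if $d\preceq\Delta(d)$.

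*Theorem 1:* For a finite FTS with $n$ states, the pseudo-ultrametric $d_f=\Delta^{n-1}(\top)$ has the following properties.

(a) It is the greatest fixed point and the greatest post-fixed point of $\Delta$.

(b) For every $\lambda$, the cut $[d_f]_\lambda$ is the largest equivalence relation $R$ with $R\subseteq\Phi_\lambda(R)$.

*Proof:* Given in Appendix A. ∎

*Example 2:* The number $n-1$ cannot be lowered. Take states $s_0,\dots,s_{n-1}$ with $n\ge2$ and one label $a$. Let $\delta(s_0,a)=\emptyset$ and $\delta(s_i,a)=\{\frac{1}{s_{i-1}}\}$ for $i\ge1$. For $i<j$, induction on $k$ shows that $\Delta^k(\top)(s_i,s_j)$ is $1$ if $i<k$ and $0$ otherwise. So $s_{n-2}$ and $s_{n-1}$ are first separated at step $n-1$.

## IV. RELATIONSHIP WITH BISIMILARITY

We now read Theorem 1 at the threshold $0$.

### A. Distance Zero

*Definition 7 ([3]):* A *bisimulation* is an equivalence relation $R$ on $S$ with the following property: whenever $(s,t)\in R$, $a\in A$, and $\mu\in\delta(s,a)$, some $\eta\in\delta(t,a)$ satisfies $\mu(C)=\eta(C)$ for all $C\in S/R$. We write $s\sim t$ if some bisimulation contains $(s,t)$.

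Distributions that agree on every class have the same height, so the condition on $\mu$ and $\eta$ says exactly that $\mu\equiv_{R,0}\eta$. Since an equivalence relation $R$ is symmetric, Definition 7 becomes

$$R\text{ is a bisimulation}\iff R\subseteq M_0(R).\tag{3}$$

*Theorem 2:* In every finite FTS, $s\sim t$ implies $d_f(s,t)=0$. If the FTS is image-closed, and in particular if it is image-finite, then

$$s\sim t\iff d_f(s,t)=0.$$

*Proof:* A bisimulation $R$ satisfies $R\subseteq M_0(R)\subseteq\Phi_0(R)$, so $R\subseteq[d_f]_0$ by Theorem 1(b). In the image-closed case $\Phi_0=M_0$, so $[d_f]_0$ is itself a bisimulation by Theorem 1(b) and (3). ∎

Theorems 1 and 2 together give the main theorem. The characterization of bisimulations in [3, Theorem 3], which is a step in the original proof, is not needed here but follows just as quickly.

*Corollary 1:* Let $R$ be an equivalence relation on the states of an image-closed finite FTS, and let $d_R$ be $0$ on $R$ and $1$ elsewhere. Then $R$ is a bisimulation exactly when $d_R\preceq\Delta(d_R)$.

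*Proof:* Every cut of $d_R$ is $R$, so $d_R\in\mathcal D$. By (C1) and Lemma 2, $d_R\preceq\Delta(d_R)$ means that $R\subseteq M_\lambda(R)$ for all $\lambda$. As $M_\lambda(R)$ grows with $\lambda$, this is the condition in (3). ∎

### B. The Role of Closedness

*Example 3:* Let $S=\{s,t,u\}$, $A=\{a\}$, and $\mu_c=\frac1u+\frac cs$. Put

$$\delta(s,a)=\{\mu_c:0<c\le1\},\quad\delta(t,a)=\{\mu_c:0\le c\le1\},\quad\delta(u,a)=\emptyset.$$

Let $R$ have the classes $\{s,t\}$ and $\{u\}$. For every $\kappa>0$ we have $\mu_0\equiv_{R,\kappa}\mu_\kappa$. Hence $R\subseteq\Phi_0(R)$, and $d_f(s,t)=0$ by Theorem 1(b).

However, $s\not\sim t$. In any bisimulation the class $C$ of $s$ excludes $u$, since $u$ has no transition. Thus $\mu_c(C)=c$, and no member of $\delta(s,a)$ matches $\mu_0\in\delta(t,a)$.

*Remark 1:* This FTS is finite in the sense of [3], so [3, Theorem 4] needs a hypothesis on the sets $\delta(s,a)$. So does [3, Theorem 3], because $d_R$ is a post-fixed point in the example. The original proof uses such a hypothesis tacitly in [3, Lemma 9], where an infimum in the Hausdorff distance is taken to be attained. For arbitrary sets $\delta(s,a)$, the correct description of distance zero is Theorem 1(b) with $\lambda=0$. A similar failure for a different distance, with infinitely many states, appears in [16, Remark 3.6].

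## V. NON-EXPANSIVENESS

Theorem 1(b) also gives the compositionality result [3, Theorem 5], with no assumption on the sets $\delta(s,a)$. We write the two operators of [3] in a common form.

Let $A_s$ be the set of labels $a$ for which $\delta(s,a)$ contains a distribution of positive height. Put $\delta^*(s,a)=\delta(s,a)$ if $a\in A_s$, and $\delta^*(s,a)=\{\frac1s\}$ otherwise. For $\mu_1,\mu_2\in\mathcal F(S)$, let $\mu_1\wedge\mu_2$ be the distribution $(u_1,u_2)\mapsto\mu_1(u_1)\wedge\mu_2(u_2)$ on $S\times S$.

*Definition 8 ([3]):* The *parallel composition* is the FTS on $S\times S$ in which the set of $a$-successors of $(s_1,s_2)$ is

$$\{\mu_1\wedge\mu_2:\mu_1\in\delta^*(s_1,a),\ \mu_2\in\delta^*(s_2,a)\}$$

if $a\in A_{s_1}\cup A_{s_2}$, and is empty otherwise. The *product* is defined in the same way with $A_{s_1}\cap A_{s_2}$ in place of the union.

*Theorem 3:* Let $d_f'$ be the behavioral distance of the parallel composition or of the product formed from a finite FTS. For all states $s_1,s_2,t_1,t_2$,

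$$d_f'((s_1,s_2),(t_1,t_2))\le d_f(s_1,t_1)\vee d_f(s_2,t_2).$$

*Proof:* Given in Appendix A. ∎

## VI. CONCLUSION AND FUTURE WORK

On a finite FTS, iterating $\Delta$ amounts to running partition refinement at all thresholds at once. This accounts for the ultrametric inequality, the existence of the greatest fixed point, and the sharp bound of $n-1$ iterations. For image-closed systems, the refinement at threshold $0$ computes bisimilarity.

Two extensions would need further work. Finiteness of $S$ enters both lemmas and the counting of classes, so infinite state spaces are not covered. For the discounted distance of [5], a cut of $\Delta(d)$ depends on a cut of $d$ at a different threshold, so the counting argument does not apply as it stands.

## APPENDIX A

*Proof of Lemma 1:* If $\mu(S)\ne\eta(S)$, both conditions fail, because $\lambda<1$. So assume that the heights agree.

Let $x$ be a coupling of cost at most $\lambda$. For $(s,t)\notin R$ we have $d(s,t)>\lambda$, and hence $x_{st}\le\lambda$. Therefore, for every $C\in S/R$,

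$$\mu(C)\vee\lambda=\big(\vee_{s,t\in C}\,x_{st}\big)\vee\lambda=\eta(C)\vee\lambda.$$

Conversely, assume (1) and put

$$x_{st}=\begin{cases}\mu(s)\wedge\eta(t),&\text{if }(s,t)\in R\\ \mu(s)\wedge\eta(t)\wedge\lambda,&\text{otherwise.}\end{cases}$$

In both cases $d(s,t)\wedge x_{st}\le\lambda$. If $C$ is the class of $s$, then distributivity and (1) give

$$\begin{aligned}\vee_t\,x_{st}&=\mu(s)\wedge\big[\eta(C)\vee(\lambda\wedge\eta(S\setminus C))\big]\\&=\mu(s)\wedge(\eta(C)\vee\lambda)\wedge\eta(S)\\&=\mu(s)\wedge(\mu(C)\vee\lambda)\wedge\mu(S)=\mu(s).\end{aligned}$$

Exchanging the roles of $\mu$ and $\eta$ gives $\vee_s x_{st}=\eta(t)$. So $x$ is a coupling of cost at most $\lambda$. ∎

*Proof of Lemma 2:* Let $R=[d]_\lambda$. Since $d$ takes finitely many values, there is $\lambda'>\lambda$ such that $[d]_\kappa=R$ for all $\kappa\in(\lambda,\lambda')$.

For any $\mu$ and any $Q\subseteq\mathcal F(S)$, the inequality $\wedge_{\eta\in Q}\hat d(\mu,\eta)\le\lambda$ holds if and only if, for each $\kappa\in(\lambda,\lambda')$, some $\eta\in Q$ has $\hat d(\mu,\eta)\le\kappa$. (Both statements are false for empty $Q$.) By Lemma 1, the last inequality means $\mu\equiv_{R,\kappa}\eta$. Applying this to every infimum in Definition 5 gives

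$$[\Delta(d)]_\lambda=\bigcap_{\lambda<\kappa<\lambda'}M_\kappa(R).$$

The right side is $\Phi_\lambda(R)$, since $M_\kappa(R)$ grows with $\kappa$. This proves (2).

Now let the FTS be image-closed and let $R$ be any equivalence relation. Take $(s,t)\in\Phi_\lambda(R)$ and $\mu\in\delta(s,a)$. Choose $\kappa_j\downarrow\lambda$ and $\eta_j\in\delta(t,a)$ with $\mu\equiv_{R,\kappa_j}\eta_j$. By compactness, a subsequence of $(\eta_j)$ converges to some $\eta\in\delta(t,a)$. The equalities (1) pass to the limit, so $\mu\equiv_{R,\lambda}\eta$. The same holds with $s$ and $t$ exchanged, and thus $(s,t)\in M_\lambda(R)$. The inclusion $M_\lambda(R)\subseteq\Phi_\lambda(R)$ always holds. ∎

*Proof of Theorem 1:* Fix $\lambda$ and let $E_k=[\Delta^k(\top)]_\lambda$. Then $E_0=S\times S$, and $E_{k+1}=\Phi_\lambda(E_k)$ by (2). Since $\Phi_\lambda$ is monotonic, these equivalence relations decrease. The sequence is constant once two consecutive terms agree, and every proper step increases the number of classes, which starts at $1$ and never exceeds $n$. Hence $E_n=E_{n-1}$. This holds for every $\lambda$, so $\Delta(d_f)=d_f$ by (C1).

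If an equivalence relation $R$ satisfies $R\subseteq\Phi_\lambda(R)$, then $R\subseteq E_k$ implies $R\subseteq\Phi_\lambda(R)\subseteq\Phi_\lambda(E_k)=E_{k+1}$. By induction, $R\subseteq E_{n-1}=[d_f]_\lambda$. Since $E_{n-1}=\Phi_\lambda(E_{n-1})$, this proves (b).

Finally, let $d$ be a post-fixed point. By (C1) and (2), $[d]_\lambda\subseteq\Phi_\lambda([d]_\lambda)$ for every $\lambda$. By (b), $[d]_\lambda\subseteq[d_f]_\lambda$ for every $\lambda$, that is, $d\preceq d_f$. Every fixed point is a post-fixed point, so (a) follows. ∎

*Proof of Theorem 3:* We may assume that the right side is some $\lambda<1$. Let $R=[d_f]_\lambda$, and let $R'$ be the equivalence relation on $S\times S$ whose classes are the sets $C_1\times C_2$ with $C_1,C_2\in S/R$. It relates $(s_1,s_2)$ to $(t_1,t_2)$. By Theorem 1(b), applied to the composed FTS, it suffices to show that $R'\subseteq M_\kappa(R')$ in that FTS for each $\kappa>\lambda$.

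Let $(u,v)\in R$. Then $(u,v)\in M_\kappa(R)$ by Theorem 1(b). Equivalent distributions have equal heights, so $A_u=A_v$. Also $\frac1u\equiv_{R,\kappa}\frac1v$. Hence $\delta^*(u,a)$ and $\delta^*(v,a)$ meet the same classes of $\equiv_{R,\kappa}$ for every $a$.

Next, $\mu_1\wedge\mu_2$ has height $\mu_1(S)\wedge\mu_2(S)$, and

$$(\mu_1\wedge\mu_2)(C_1\times C_2)\vee\kappa=(\mu_1(C_1)\vee\kappa)\wedge(\mu_2(C_2)\vee\kappa).$$

So the $\equiv_{R',\kappa}$-class of $\mu_1\wedge\mu_2$ depends only on the $\equiv_{R,\kappa}$-classes of $\mu_1$ and $\mu_2$.

For each label, two $R'$-related states therefore fall under the same case of Definition 8, and their successor sets meet the same classes of $\equiv_{R',\kappa}$. Thus $R'\subseteq M_\kappa(R')$ for both operators. ∎
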